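\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newenvironment{stm}[1]{\par\bigskip\textsc{#1:} \itshape}{\par\bigskip}
\newenvironment{prf}[1]{\par\bigskip\textbf{Proof of #1:} }{ \textit{Q.E.D.}\par}

\begin{document}

\title{How Many Moments of Random Coefficients Does a Time Stationary Choice Panel Identify?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study choice among $J$ alternatives with $d$ random coefficients in a time stationary panel of $T$ periods. The coefficients are bounded and independent of the additive disturbances given the attributes. Both distributions are unknown and, near zero, vary continuously with the attributes and generate smooth choice probabilities. We ask which moments of the coefficients are identified for agents whose attribute differences are zero in every period. Binary choice identifies the first $T-1$ moments up to scale and essentially nothing else, under a nondegeneracy condition. Two periods do not in general identify the second moment up to scale, contrary to a remark of Chernozhukov, Fern\'andez-Val, and Newey (2017). With three or more alternatives and a nonzero mean, they do identify up to scale the covariance matrix in directions orthogonal to the mean. From three periods on, alternatives and attributes substitute for time. For fixed $T\geq3$, large $J$ and $d$, and generic distributions with a coefficient density bounded below on a ball, the number of moments identified up to scale is asymptotic to $\min\{J^{T}/T!,\ d^{T-1}/(T-1)!\}$.
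\end{abstract}

\newpage

\section{Introduction}

Since Hausman and Wise (1978), random coefficients have been the usual way of letting tastes for attributes differ across agents in discrete choice. Panel data are a usual way of letting tastes be correlated with attributes. We ask how much can be learned about the distribution of the coefficients when the only link between periods is the time stationarity condition of Manski (1987).

The question comes from Chernozhukov, Fern\'andez-Val, and Newey (2017), CFN hereafter. They observe that in a cross section with exogenous coefficients and an independent additive disturbance, the $k^{th}$ derivative of a choice probability at zero is proportional to the $k^{th}$ moment of the coefficients. In a two period panel they recover the first structural derivative on the diagonal, where attributes do not change over time. This identifies the mean coefficient, up to scale, for agents whose attributes stay at zero. In their Section 5 they remark, without proof, that higher moments follow in the same way. We show that this remark is incorrect and determine what replaces it. None of their numbered results depends on it.

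We keep their model and their population of stayers at zero. Near zero we take the coefficients to be bounded, the disturbances to have a positive density and smooth choice probabilities, and both distributions to vary continuously with the attributes. In binary choice each moment then costs one period. Provided that they and their scale factors are nonzero, the first $T-1$ moments are identified up to scale. Among distributions whose support has an interior, the data impose no restriction other than these and the sign of the mean.

Multinomial choice is different. With two periods the mean can be rescaled while the centered distribution is held fixed, whatever the number of alternatives. Nevertheless, if the mean is nonzero, three alternatives identify up to scale the covariance matrix in directions orthogonal to it. We characterize all identified functions of the mean and covariance in this case.

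Our main result concerns $T\geq3$. For generic distributions, with a coefficient density bounded below on a ball, the number of moments identified up to scale is asymptotic to
\[
\min\left\{\frac{J^{T}}{T!},\ \frac{d^{T-1}}{(T-1)!}\right\}
\]
as the numbers $J$ of alternatives and $d$ of attributes grow. We also give explicit bounds. For example, three periods, five alternatives, and eight attributes generically identify all moments through order 21 up to scale. Binary choice would need 22 periods.

The reason is that each pair of alternatives has its own group of indifferent agents. At given attributes all these groups are drawn from one distribution of coefficients, with different weights. Comparing the groups removes heterogeneity bias, much as comparing periods does. Because the weights are unknown, the comparison takes the form of a determinant.

Derivatives at zero were used to identify moments in a cross section by Fox et al.\ (2012), for a known disturbance distribution. Allen and Rehbeck (2020) allow an unknown distribution and obtain moments of all orders. They take the average structural function as known near zero, which a time stationary panel does not deliver. Differencing on the diagonal is due to Hoderlein and White (2012) and Chernozhukov et al.\ (2015). Shi, Shum, and Song (2018), Gao and Li (2020), and Pakes and Porter (2024) study time stationary multinomial choice with an index common to all agents. Moments of random coefficients in linear panels are studied by Arellano and Bonhomme (2012), Graham and Powell (2012), and Botosaru and Powell (2026). Davezies, D'Haultf\oe uille, and Laage (2021) show that a short binary logit panel reveals finitely many moments of a transformed scalar fixed effect, using a known disturbance distribution and serial independence. We assume neither. We know of no earlier result on moments beyond the first in the present model.

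Section 2 gives the model and a derivative formula. Section 3 treats binary choice. Sections 4 and 5 treat multinomial choice with two periods and with more than two. Section 6 bounds the number of identified moments from above, and Section 7 concludes. Proofs are in the Appendix.

\section{Panel Random Coefficients Model}

There are $J=K+1\geq2$ alternatives $j=0,\ldots,K$ and $T\geq2$ periods. Row $j$ of the $K\times d$ matrix $X_t$ holds the attributes of alternative $j$ less those of alternative $0$. Alternative $0$ has utility zero, and the other utilities are the components of
\[
X_t\eta_t+v_t,\qquad \eta_t\in\R^d,\quad v_t\in\R^K .
\]
The disturbance $v_t$ includes intercepts and additive individual effects. We observe $\X=(X_1,\ldots,X_T)$ and $(Y_1,\ldots,Y_T)$, where component $j$ of $Y_t\in\{0,1\}^K$ indicates that alternative $j$ has the highest utility.

\begin{stm}{Assumption 1}
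(Time Stationarity) Conditional on $\X$, the distribution of $(\eta_t,v_t)$ is a product $F_\X\otimes G_\X$ that is the same for all $t$, and $G_\X$ has a density. The support of $\X$ contains a neighborhood of zero.
\end{stm}

Dependence over time is unrestricted. Define the surplus function
\[
W(u\mid\X)=\E\big[\max\{0,u_1+v_{1t},\ldots,u_K+v_{Kt}\}-\max\{0,v_{1t},\ldots,v_{Kt}\}\mid\X\big].
\]
Its gradient $\nabla W$ in $u$ is the vector of choice probabilities at mean utilities $u$. Therefore
\begin{equation}\label{mu}
\E[Y_t\mid\X]=\mu(X_t\mid\X),\qquad \mu(x\mid\X):=\int\nabla W(x\eta\mid\X)F_\X(d\eta).
\end{equation}

\begin{stm}{Assumption 2}
(Local Regularity) For $\X$ in a neighborhood of zero: (i) $F_\X$ is weakly continuous in $\X$ and supported in a fixed compact set; (ii) the density of $G_\X$ is positive and continuous; (iii) for $u$ in a fixed neighborhood of zero, $W(u\mid\X)$ has derivatives of all orders in $u$, each continuous in $(u,\X)$.
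\end{stm}

A \textit{structure} is a conditional distribution of $(\eta_t,v_t)_{t\leq T}$ given $\X$ that satisfies Assumptions 1 and 2. The neighborhoods and the compact set may depend on the structure. Two structures are \textit{equivalent} if they give the same joint distribution of $(Y_1,\ldots,Y_T,\X)$. All our results are relative to this class, and tildes mark the objects of a competing structure.

A \textit{form} is a homogeneous polynomial. The moments of order $k$ for stayers at zero are collected in the form
\[
M_k(e)=\int(e'\eta)^kF_0(d\eta),\qquad e\in\R^d .
\]
If the coefficients happen to be independent of $\X$, so that only the additive effects are endogenous, these are population moments. We say that $M_k$ is \textit{identified up to scale} if every equivalent structure has $\tilde M_k=c_kM_k$ for some $c_k\neq0$. As in the cross section results of CFN, the scale may depend on $k$. We say that $M_k$ is \textit{free} if, for every sufficiently small form $R$ of degree $k$, some equivalent structure has $\tilde M_k=M_k+R$ and the same lower moments. For $d\geq2$ a free moment is not identified up to scale.

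Let $W_k$ be the term of degree $k$ in the Taylor expansion of $W(\cdot\mid0)$ at zero. A statement holds for \textit{generic} structures if it holds outside the zero set of a nonzero polynomial in the coefficients of finitely many $M_k$ and $W_k$. These coefficients range over a set with nonempty interior, as noted after Lemma A1 in the Appendix. Genericity is only ever required of the true structure, not of its competitors.

All our identification results come from one formula. Let $\nabla^rf$ be the symmetric array of $r^{th}$ derivatives of $f$. Write $\bar x=(x,\ldots,x)$ and
\[
\Gamma_r(x)=\int\nabla^{r+1}W(x\eta\mid\bar x)\otimes\eta^{\otimes r}F_{\bar x}(d\eta).
\]
We view $\Gamma_r$ as a matrix whose rows are indexed by $r+1$ alternatives and whose columns are indexed by $r$ attributes. For $a\in\R^K$, $e\in\R^d$, and $i\geq0$, define the vectors
\[
w_i(a)=\nabla^{r+1}W_{r+1+i}(a),\qquad
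m_i(e)=\int(e'\eta)^i\eta^{\otimes r}F_0(d\eta)=\frac{i!}{(r+i)!}\nabla^rM_{r+i}(e).
\]
The wedge product $m_0\wedge\cdots\wedge m_n$ lists the minors of order $n+1$ of the matrix with columns $m_0,\ldots,m_n$. It is zero exactly when these are linearly dependent. Let $\wedge^{n+1}\Gamma$ be the matrix of minors of order $n+1$ of $\Gamma$.

\begin{stm}{Theorem 1}
If $1\leq r\leq T-1$ then $\Gamma_r(x)$ is identified for $x$ near zero, and for all $n\geq0$, $a$, and $e$,
\[
\lim_{h\to0}\frac{\wedge^{n+1}\Gamma_r(hae')}{h^{n(n+1)/2}}=(w_0\wedge\cdots\wedge w_n)(a)\otimes(m_0\wedge\cdots\wedge m_n)(e).
\]
\end{stm}

The case $r=1$, $n=0$ is the panel formula of CFN. For $n\geq1$ the limit involves the moment of order $r+n$, although only $r+1$ periods are used. No derivative of $F_\X$ or $G_\X$ with respect to $\X$ appears, so the limit has no heterogeneity bias.

\section{Binary Choice Model}

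When $J=2$ the matrix $\Gamma_r$ has one row, and only $n=0$ is informative in Theorem 1. The next result shows that nothing else in the data helps.

\begin{stm}{Theorem 2}
Suppose that $M_k\neq0$ and $W_{k+1}\neq0$ for $k=1,\ldots,T-1$. (i) For any $J$, every equivalent structure satisfies
\begin{equation}\label{bin}
\tilde M_k=c_kM_k,\quad c_k\neq0,\quad(k=1,\ldots,T-1),\qquad c_1>0 .
\end{equation}
(ii) If $J=2$, every distribution that satisfies \eqref{bin} and has compact support with nonempty interior is the distribution $\tilde F_0$ of an equivalent structure.
\end{stm}

For given $\X$, equation \eqref{mu} reveals $\mu(\cdot\mid\X)$ at $T$ points. As the points merge they determine $T-1$ derivatives. A change in a higher derivative can be offset by letting the lower moments vary with $\X$.

\section{Multinomial Choice with Two Periods}

Let $\beta$ and $\Sigma$ be the mean and covariance matrix of $F_0$. We begin with a transformation that two periods cannot detect.

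\begin{stm}{Theorem 3}
Let $T=2$ and $J\geq2$. Let $\eta\sim F_0$, and let $Z$ be independent of $\eta$ and take values $z_0$ and $z_1$, possibly equal, with probabilities $2/3$ and $1/3$. If $\E Z>-1$ and $\lambda>0$, then some equivalent structure has $\tilde F_0$ equal to the distribution of $\lambda(\eta+Z\beta)$. In particular, equivalent structures attain
\begin{equation}\label{orbit}
(\tilde\beta,\tilde\Sigma)=(c_1\beta,\ c_2\Sigma+c_3\beta\beta')
\end{equation}
for all $c_1,c_2>0$ and $c_3\geq0$.
\end{stm}

Thus the second moment matrix $\Sigma+\beta\beta'$ cannot be distinguished from $\Sigma+c_1^2\beta\beta'$. It is not identified up to scale when $\beta\neq0$ and $\Sigma$ is not a multiple of $\beta\beta'$. More smoothness near zero would not change this. If the true heterogeneity is independent of $\X$, then near zero the constructed $\tilde F_\X$ is constant and $\tilde W$ is infinitely differentiable in $(u,\X)$.

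With a third alternative, \eqref{orbit} is the only ambiguity in the first two moments.

\begin{stm}{Theorem 4}
If $J\geq3$ and $\beta\neq0$ then every equivalent structure satisfies \eqref{orbit} for some $c_1,c_2>0$ and $c_3\in\R$. If also $T=2$, a function of $(\beta,\Sigma)$ is identified at all structures with $\beta\neq0$ if and only if it is invariant under \eqref{orbit} for all $c_1,c_2>0$ and $c_3\geq0$.
\end{stm}

This result needs no genericity. If no component of $\beta$ is zero, it identifies the correlations and relative variances of the contrasts $\eta_i/\beta_i-\eta_1/\beta_1$. It also identifies whether $\eta$ is almost surely a multiple of $\beta$, that is, whether the stayers share their marginal rates of substitution. By Theorem 2, two periods of binary choice can never confirm that they do.

\begin{stm}{Example 1}
(Mixed Logit) Let the choice probabilities be $p_j(u\mid\X)=e^{\xi_j+u_j}/\sum_{l=0}^Ke^{\xi_l+u_l}$, where $\xi_0=u_0=0$ and $\xi=\xi(\X)$ is continuous. The cross derivative for alternatives $j\neq l$ is $-\E[p_jp_l\eta\mid\X]$. On the diagonal at $x=hae'$ it is proportional to
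\[
\frac{\E[p_jp_l\eta\mid\bar x]}{\E[p_jp_l\mid\bar x]}=\E[\eta\mid\bar x]+h(a_j+a_l-2\bar a)\Sigma e+o(h),
\]
where $a_0=0$ and $\bar a=\sum_jp_j(0\mid0)a_j$. The first term moves with $h$ in an unknown way, which hides $\Sigma e$ when there is one pair. But that term is common to all pairs, so the wedge product for two pairs removes it and leaves a multiple of $h\beta\wedge\Sigma e$ to first order.
\end{stm}

\section{Multinomial Choice with Three or More Periods}

Take $r=T-1$ in Theorem 1. The matrix $\Gamma_r$ has $\binom{J+T-2}{T}$ distinct rows and $\binom{d+T-2}{T-1}$ distinct columns. While its minors are nonzero, each new order reveals one more array $\nabla^rM_k(e)$, up to scale and up to a linear combination of the earlier arrays. The coefficients of that combination may depend on $e$.

For $r=1$ this ambiguity is real, because the gradient of any function of the lower moment forms is such a combination. For $r\geq2$ it is generically absent over a long range of orders, because a variable combination of Hessians or higher arrays is rarely an array of derivatives itself. Define
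\[
n_d=\left\lfloor\frac{(T-1)(d-1)}{Td}\binom{d+T-2}{T-1}\right\rfloor .
\]

\begin{stm}{Theorem 5}
Let $T\geq3$. For generic structures, $M_k$ is identified up to scale for every
\[
k\leq T-1+\min\left\{\binom{J+T-2}{T}-1,\ n_d\right\}.
\]
For each $\epsilon\in(0,1)$ and all $d$ above a threshold depending only on $\epsilon$ and $T$, the same holds with $(1-\epsilon)d^{T-1}/(T-1)!$ in place of $n_d$.
\end{stm}

For $J=2$ the bound is $T-1$, in agreement with Theorem 2. For three periods it is
\[
2+\min\left\{\binom{J+1}{3}-1,\ \left\lfloor\frac{d^2-1}{3}\right\rfloor\right\},
\]
which equals 3, 10, and 21 at $(J,d)=(3,2)$, $(4,5)$, and $(5,8)$. So three periods generically identify a moment of any given order up to scale, once there are enough alternatives and attributes. By Theorem 3, two periods do not.

\section{Nonidentification of Higher Moments}

Theorem 5 uses only the diagonal, and only attribute matrices of rank one. We now show that the rest of the data cannot improve its leading term. For this the coefficient distribution needs room to be perturbed.

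\begin{stm}{Assumption 3}
(Interior) There are a ball $B\subset\R^d$ and $c>0$ such that, for $\X$ near zero, $F_\X$ is at least $c$ times Lebesgue measure on $B$.
\end{stm}

For $q\geq1$ and $\ell\in\{0,1\}$ define
\[
D_T(q,\ell)=\sum_{t=1}^T\{b_t+2t(b_{t-1}+q+1)\},\qquad b_t=\binom{q+t+\ell-1}{q}.
\]

\begin{stm}{Theorem 6}
For generic structures satisfying Assumption 3, $M_k$ is free for every
\[
k>\min\{D_T(J-1,1),\ D_T(d,0)\}.
\]
The first bound requires only that the $W_k$ be generic, and holds even if $G_\X$ is known. The second requires only that the $M_k$ be generic.
\end{stm}

The two bounds have different sources. With few alternatives, a change in a high moment can be absorbed by letting lower moments depend on $\X$. With few attributes, it can be absorbed by the distribution of the disturbances.

For fixed $T\geq3$ and large $q$, the sum $D_T(q,\ell)$ is asymptotic to its term $b_T$. The leading constants in Theorems 5 and 6 therefore agree.

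\begin{stm}{Corollary 7}
Fix $T\geq3$ and $\epsilon\in(0,1)$, and let $N=\min\{J^T/T!,\ d^{T-1}/(T-1)!\}$. If $J$ and $d$ are large enough then, for generic structures satisfying Assumption 3, $M_k$ is identified up to scale for all $k\leq(1-\epsilon)N$ and free for all $k\geq(1+\epsilon)N$.
\end{stm}

A generic statement need not cover a given disturbance distribution, so we treat the logit separately.

\begin{stm}{Theorem 8}
Let the true structure be as in Example 1. (i) If $T\geq3$ then, for almost every $\xi(0)$, the conclusions of Theorem 5 hold for generic $M_k$. (ii) Under Assumption 3, $M_k$ is free for every $k\geq J^T$, even if $G_\X$ is known.
\end{stm}

In part (i) the researcher does not know that the disturbances are logit. Together with the second bound of Theorem 6, this shows that under these conditions the count for the mixed logit also has order $\min\{J^T,d^{T-1}\}$.

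\section{Conclusion}

In a cross section with exogenous attributes, derivatives at zero generically reveal moments of every order up to scale. A time stationary panel generically reveals finitely many, when the coefficient density is bounded below on a ball. In binary choice their number is set by the length of the panel. In multinomial choice with at least three periods it grows polynomially in the numbers of alternatives and attributes.

Three questions remain. For $J\geq3$ our bounds agree only asymptotically. The structures built for Theorem 6 are only shown to be continuous in $\X$, and we have not determined whether assuming infinitely many derivatives in $\X$ raises the count. Finally, we have not studied estimation, which for high moments is likely to need very large samples.

\section{Appendix: Proofs of Theorems}

Only small values of $u$ enter \eqref{mu} when $\X$ is near zero. Where convenient we therefore multiply $W$ by a smooth cutoff in $u$, equal to one near zero, and treat it as smooth with compact support.

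\begin{prf}{Theorem 1}
The function $\X\mapsto\mu(X_t\mid\X)$ is continuous near zero, so it is identified at every point there. Put $X_t=x+(t-1)h\Delta$ for a matrix $\Delta$. Take the $r^{th}$ difference of $\mu(X_t\mid\X)$ over $t=1,\ldots,r+1$ and divide by $h^r$. The conditioning argument is the same in every term, and the derivatives of $\mu$ in its first argument are jointly continuous. So as $h\to0$ the ratio tends to $\partial_s^r\mu(x+s\Delta\mid\bar x)|_{s=0}$. Varying $\Delta$ gives all $r^{th}$ partial derivatives in the first argument, which are the entries of $\Gamma_r(x)$.

Let $L=n(n+1)/2$. At $x=hae'$ we have $x\eta=h(e'\eta)a$. Expanding in $u$ only gives
\[
\Gamma_r(hae')=\sum_{i=0}^Lh^iw_i^h(m_i^h)'+O(|h|^{L+1}),
\]
where $w_i^h$ and $m_i^h$ are defined as $w_i(a)$ and $m_i(e)$ but conditional on $\bar x$. They converge to $w_i(a)$ and $m_i(e)$ by Assumption 2. By the Cauchy--Binet formula,
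\[
\wedge^{n+1}\Gamma_r(hae')=\sum_{i_0<\cdots<i_n}h^{i_0+\cdots+i_n}(w^h_{i_0}\wedge\cdots\wedge w^h_{i_n})\otimes(m^h_{i_0}\wedge\cdots\wedge m^h_{i_n})+O(|h|^{L+1}).
\]
The exponent is $L$ for $(0,\ldots,n)$ and larger for all other terms.
\end{prf}

\bigskip

We next describe how equivalent structures are built. Let
\[
\bar W(u_0,\ldots,u_K\mid\X)=u_0+W(u_1-u_0,\ldots,u_K-u_0\mid\X),
\]
so that $\partial_j\bar W$ is the probability of alternative $j$. Write $\partial_S=\prod_{l\in S}\partial_l$ and consider the conditions
\begin{equation}\label{sign}
(-1)^{|S|}\partial_S\partial_j\bar W(0\mid0)>0\quad\text{for all } j \text{ and all } S\subset\{0,\ldots,K\}\setminus\{j\}.
\end{equation}
Part (ii) below is a version of the known local characterization of additive random utility; see Koning and Ridder (2003). We prove it because we need a positive continuous density.

\begin{stm}{Lemma A1}
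(i) Every structure satisfies \eqref{sign}. (ii) If a function $\tilde W$ satisfies Assumption 2(iii) and \eqref{sign}, then near $(0,0)$ its gradient gives the choice probabilities of distributions $\tilde G_\X$ with positive continuous densities. (iii) If also $\tilde F_\X$ satisfies Assumption 2(i) and
\begin{equation}\label{match}
\int\nabla\tilde W(X_t\eta\mid\X)\tilde F_\X(d\eta)=\mu(X_t\mid\X),\qquad(t=1,\ldots,T),
\end{equation}
for $\X$ near zero, then an equivalent structure has coefficient distribution $\tilde F_\X$ near zero.
\end{stm}

\begin{prf}{Lemma A1}
(i) Put $v_0=0$. The mixed difference of $\partial_j\bar W$ at zero with step $h>0$ in the coordinates $S$, times $(-1)^{|S|}$, is the probability that $0\leq v_j-v_l<h$ for $l\in S$ and $v_j\geq v_l$ for all other $l$. By Assumption 2(ii) this is at least a positive constant times $h^{|S|}$ for small $h$.

(ii) Let $V$ be the extension of $\tilde W$ to $J$ arguments, with $\X$ suppressed. The inequalities \eqref{sign} hold for $V$ on a cube $[0,2\epsilon]^J$ for all $\X$ near zero. Choose a smooth nondecreasing $\rho:[0,\infty)\to[0,2\epsilon]$ with $\rho(s)=s$ on $[0,\epsilon]$. Choose a smooth $\kappa$ that equals one on $[0,\epsilon]$, has $\kappa'<0$ beyond $\epsilon$, and tends to zero. On the cone where $v_j$ is largest use the coordinates $g_l=v_j-v_l\geq0$, $l\neq j$, and set $g_j=0$. Define
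\[
H_j(g)=\partial_jV(\rho(g_0),\ldots,\rho(g_K))\prod_l\kappa(g_l),\qquad f=(-1)^K\Big(\prod_{l\neq j}\partial_l\Big)H_j .
\]
By the product rule $f$ is a sum of nonnegative terms, one for each set $S$ of derivatives that fall on $\partial_jV$. The term with $S=\{l\neq j:g_l\leq\epsilon\}$ is positive. On the common face of cones $j$ and $l$ the two formulas for $f$ agree, because $\partial_l\partial_jV=\partial_j\partial_lV$, $\rho'(0)=1$, and $\kappa'(0)=0$. The integral of $f$ over $\{\gamma\geq g\}$ in cone $j$ is $H_j(g)$, so its total mass is $\sum_j\partial_jV(0)=1$. Thus $f$ is a positive continuous density.

Let $V^*$ be its extended surplus function, which is continuously differentiable. If $u$ is small and $u_j=\min_lu_l$, then $j$ is chosen exactly when $v_j-v_l\geq u_l-u_j\geq0$ for all $l$. Hence
\[
\partial_jV^*(u)=H_j(u-u_j\mathbf 1)=\partial_jV(u).
\]
Starting from any small $u$, raise the currently smallest coordinates together until all are equal. Only smallest coordinates move, so $V^*-V$ is constant on this path. It is also constant in the direction $\mathbf 1$. So it is constant near zero.

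(iii) Use $\tilde F_\X\otimes\tilde G_\X$ near zero and $F_\X\otimes G_\X$ elsewhere. This gives the observed distribution of each $Y_t$ given $\X$. Draw $(Y_1,\ldots,Y_T)$ from its observed joint distribution given $\X$. Then draw each $(\eta_t,v_t)$ from the new distribution, conditioned on the event that the choice at $X_t$ is $Y_t$. The result has the required marginals and reproduces the joint distribution of choices.
\end{prf}

\bigskip

The inequalities \eqref{sign} are strict, so $W$ can be changed by any small polynomial without constant term. Under Assumption 3, finitely many $M_k$ can be changed independently by adding a small polynomial density on $B$. This justifies the statement on nonempty interior in Section 2.

We also use the interpolation formula of Kergin (1980), in the form given by Micchelli (1980). Let $[z_1,\ldots,z_{i+1}]f$ be the integral of $f(\sum_h\lambda_hz_h)$ over the unit simplex of weights, which has volume $1/i!$. For points $z=(z_1,\ldots,z_s)$, not necessarily distinct, and $f$ smooth near their convex hull,
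\[
f(z_t)=\sum_{i=0}^{s-1}\big([z_1,\ldots,z_{i+1}]\nabla^if\big)(z_t-z_1,\ldots,z_t-z_i),\qquad(t=1,\ldots,s).
\]
Put $\Lambda_z^\ell f=([z_1,\ldots,z_{i+1}]\nabla^{\ell+i}f)_{i=0}^{s-1}$. Applying the formula to each component of $\nabla^\ell f$ gives
\begin{equation}\label{kergin}
\Lambda_z^\ell f=0\ \Longrightarrow\ \nabla^\ell f(z_t)=0\ \text{ for all } t.
\end{equation}
The map $\Lambda_z^\ell$ is continuous in $z$. When the points coincide it lists the derivatives $\nabla^{\ell+i}f/i!$ at that point. Gass and Stecconi (2023) use this device to handle merging points in the study of random fields.

\begin{prf}{Theorem 2}
(i) Theorem 1 with $r=k$ and $n=0$ identifies $\nabla^{k+1}W_{k+1}\otimes\nabla^kM_k$. A nonzero tensor product determines its factors up to nonzero scale. By \eqref{sign}, $\partial_1^2\bar W=-\sum_{l\neq1}\partial_l\partial_1\bar W>0$ at zero in both structures, so $c_1>0$.

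(ii) Let $\tilde F$ be the given distribution and $p=\nabla W(\cdot\mid0)$. Let $\tilde p$ be a polynomial with $\tilde p(0)=p(0)$ and $\tilde p^{(k)}(0)=p^{(k)}(0)/c_k$ for $1\leq k\leq T-1$. Consider pairs $(\kappa,\pi)$, where $\kappa\in\R$ and $\pi$ is a polynomial of degree at most $T-1$ with $\int\pi\,d\tilde F=0$. The equation
\[
\Lambda_\X^0\Big[x\mapsto\kappa+\int\tilde p(x\eta)\pi(\eta)\tilde F(d\eta)\Big]=\Lambda_\X^0\Big[x\mapsto\mu(x\mid\X)-\int\tilde p(x\eta)\tilde F(d\eta)\Big]
\]
is a square linear system in $(\kappa,\pi)$ that is continuous in $\X$. At $\X=0$ the right side is zero by \eqref{bin}. If the left side is zero there, then $\kappa=0$ and $\pi$ is orthogonal in $L^2(\tilde F)$ to all polynomials of degree at most $T-1$, so $\pi=0$. Hence near zero there is a continuous solution $(\kappa_\X,\pi_\X)$ that vanishes at zero. Set $\tilde F_\X=(1+\pi_\X)\tilde F$ and $\nabla\tilde W=\tilde p+\kappa_\X$. Then \eqref{match} follows from \eqref{kergin}, and \eqref{sign} holds because $c_1>0$. Apply Lemma A1.
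\end{prf}

\begin{prf}{Theorem 3}
Multiplying $(\eta_t,v_t)$ by $\lambda$ changes no choice, so let $\lambda=1$. Let $\beta(\X)$ be the mean of $F_\X$. Let $\tilde F_\X$ be the distribution of $\tilde\eta=\eta+Z\beta(\X)$, where now $\eta\sim F_\X$. Put $\alpha=1+\E Z$, $b=X_1\beta(\X)$, $\Delta=(X_2-X_1)\beta(\X)$, and
\[
V(u)=\frac32\sum_{n=0}^\infty\Big(-\frac12\Big)^nW\big(u-z_0b+n(z_1-z_0)b\mid\X\big).
\]
The series and its derivatives in $u$ converge uniformly. It satisfies $\E V(u+Zb)=W(u\mid\X)$, and $V=W$ at $\X=0$. Consequently
\[
\E\nabla V(X_1\tilde\eta)=\mu(X_1\mid\X),\qquad \E\nabla V(X_2\tilde\eta)=\mu(X_2\mid\X)+H\Delta,
\]
where $H=\E[Z\int_0^1\nabla^2V(X_2\eta+Zb+sZ\Delta)ds]$ is symmetric and continuous in $\X$. Set
\[
\tilde W(u\mid\X)=V(u)-\frac{u'Hu}{2\alpha}+u'Hb .
\]
Since $\E X_1\tilde\eta=\alpha b$ and $\E X_2\tilde\eta=\alpha(b+\Delta)$, equation \eqref{match} holds. At $\X=0$ we have $H=(\alpha-1)\nabla^2W(0\mid0)$. So at $(0,0)$ the second derivatives of $\tilde W$ are those of $W$ divided by $\alpha>0$, and its derivatives of all other positive orders are those of $W$. Thus \eqref{sign} holds and Lemma A1 applies. For \eqref{orbit} take $\lambda=\sqrt{c_2}$, $\alpha=c_1/\lambda$, and $\mathrm{Var}(Z)=c_3/c_2$.
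\end{prf}

\begin{prf}{Theorem 4}
Use Theorem 1 with $r=1$. With $u_0=0$,
\[
u'w_0u=-\sum_{j<l}\partial_j\partial_l\bar W(0\mid0)(u_j-u_l)^2,
\]
so $w_0=\nabla^2W(0\mid0)$ is positive definite by \eqref{sign}. The case $n=0$ gives $\tilde\beta=c_1\beta$ with $c_1>0$.

We claim that $w_0\wedge w_1(a)$ is not identically zero in any structure. Otherwise $w_1(a)=\phi(a)w_0$ for a linear function $\phi$. Symmetry of third derivatives then gives $\phi(a)w_0b=\phi(b)w_0a$ for all $a$ and $b$. Since $K\geq2$, this forces $\phi=0$. Then all third derivatives of $W$ vanish at zero, contradicting $\partial_0\partial_1\partial_2\bar W(0\mid0)>0$.

Now $m_0\wedge m_1(e)=\beta\wedge\Sigma e$. The case $n=1$ therefore gives a constant $c_2\neq0$ with $\beta\wedge(\tilde\Sigma-c_2\Sigma)e=0$ for all $e$. A symmetric matrix with range in the span of $\beta$ is a multiple of $\beta\beta'$, which gives \eqref{orbit}. If $e'\Sigma e>0$ for some $e$ orthogonal to $\beta$, then $c_2>0$. Otherwise $\Sigma$ and $\tilde\Sigma$ are both multiples of $\beta\beta'$, and we may take $c_2=1$.

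Invariance is necessary for identification by Theorem 3. It is sufficient because a map \eqref{orbit} with $c_3<0$ is the inverse of one with $c_3>0$.
\end{prf}

\bigskip

For Theorem 5 let $r=T-1\geq2$. Given forms $M_r,\ldots,M_{r+n-1}$ in $d$ variables, with subscripts denoting degrees, define the linear map
\[
\Phi_n(Q)=\nabla^rM_r\wedge\cdots\wedge\nabla^rM_{r+n-1}\wedge\nabla^rQ .
\]
We use the theorem of Hochster and Laksov (1987). It states that the products of $q$ generic forms of degree $r\geq2$ in $d$ variables with linear forms span a space of dimension $\min\{qd,\binom{d+r}{r+1}\}$. Part (i) below combines it with the standard prolongation argument for overdetermined differential equations.

\begin{stm}{Lemma A2}
(i) If $n\leq n_d$ then, for generic forms $M_k$, the map $\Phi_n$ is injective on forms of each degree at least $r+n$. (ii) Let $\epsilon\in(0,1)$. If $d$ is large enough and $n\leq(1-\epsilon)d^r/r!$ then, for generic $M_k$, it is injective on forms of degree $r+n$.
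\end{stm}

\begin{prf}{Lemma A2}
(i) Let $q=\binom{d+r-1}{r}-n$. The definition of $n_d$ gives $qd\geq\binom{d+r}{r+1}$. Take $q$ generic forms of degree $r$, viewed as symmetric arrays, and a basis $S_r,\ldots,S_{r+n-1}$ of their orthogonal complement. Then, for vectors $\psi_k\in\R^d$,
\begin{equation}\label{prol}
\sum_k\psi_k\otimes S_k\ \text{ is symmetric only if all }\psi_k=0 .
\end{equation}
Indeed, such a symmetric array is orthogonal to every product of a linear form with one of the $q$ forms. These products span all forms of degree $r+1$, so the array is zero, and the $S_k$ are independent.

Property \eqref{prol} is a full rank condition, so it holds for generic $S_k$. It implies their independence. For $k\geq r$ and the first coordinate vector $e^1$, the map $M_k\mapsto\nabla^rM_k(e^1)$ is onto the symmetric arrays, as monomials show. Hence for generic $M_k$, \eqref{prol} holds with $S_k=\nabla^rM_k(e)$ for all $e$ in an open cone.

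If $\Phi_n(Q)=0$ then on this cone $\nabla^rQ=\sum_k\phi_k\nabla^rM_k$, where $\phi_k$ is smooth and homogeneous of degree $\deg Q-k>0$. Differentiating shows that
\[
\sum_k\nabla\phi_k\otimes\nabla^rM_k=\nabla^{r+1}Q-\sum_k\phi_k\nabla^{r+1}M_k
\]
is symmetric. So $\nabla\phi_k=0$. By homogeneity $\phi_k=0$, and $Q=0$.

(ii) By (i) we may assume $n>n_d$. Injectivity is a full rank condition, so one example suffices. Write $e=(y,s)$ with $y\in\R^{d-1}$, and take $M_k=A_k(y)+sB_k(y)$.

We first choose the $A_k$. Fix $\delta\in(0,1)$ with $(1-\delta)^r\geq1-\epsilon$ and put $d'=\lceil(1-\delta)d\rceil$. Then $n\leq\binom{d'+r-1}{r}$, and $d'<d$ for large $d$. Let $\mathcal A$ be the kernel of the map $\Phi_n$ built from the $A_k$, acting on forms of degree $r+n$ in $y$. If the $A_k$ are generic forms in the first $d'$ variables, the $\nabla^rA_k(y)$ are independent for almost all $y$. Then every $A\in\mathcal A$ has $\nabla^rA$ in their span, and so depends only on those variables. Kernel dimension is smallest at generic points. So for generic $A_k$ in all $d-1$ variables,
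\begin{equation}\label{dimA}
\dim\mathcal A\leq\binom{r+n+d'-1}{d'-1}.
\end{equation}
Fix such $A_k$, with the $\nabla^rA_k(y)$ independent for almost all $y$ and the first $n_{d-1}$ of them as in (i). Each nonzero $A\in\mathcal A$ has $\nabla^rA=\sum_k\phi_k\nabla^rA_k$. The $\phi_k$ are linear in $A$, and rational and homogeneous of positive degree in $y$. By (i), $\phi_l\neq0$ for some $l\geq r+n_{d-1}$.

We next choose the $B_k$. Put $C_k=\partial_1^{r-2}B_k$, which ranges over all forms of degree $k-r+1$, and consider the identity
\begin{equation}\label{curl}
\sum_k\nabla\phi_k\wedge\nabla C_k=0 .
\end{equation}
For fixed $A\neq0$ this is a linear condition on the $C_k$. If $\nabla\phi_l\wedge\nabla C_l=0$, Euler's identity gives $(\deg\phi_l)\phi_l\nabla C_l=(\deg C_l)C_l\nabla\phi_l$. On a ball where $\phi_l$ is finite and nonzero, this determines $C_l$ up to a constant factor. So \eqref{curl} has rank at least
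\begin{equation}\label{rank}
\binom{n_{d-1}+d-1}{d-2}-1 .
\end{equation}
Both $n$ and $n_{d-1}$ have exact order $d^r$. The logarithm of \eqref{rank} is therefore $(r-1)d\log d+O(d)$, while that of the bound in \eqref{dimA} is $(1-\delta)(r-1)d\log d+O(d)$. For large $d$ the rank exceeds $\dim\mathcal A$. The semialgebraic set of $(A,(B_k))$ with $A\neq0$ that satisfy \eqref{curl} then has smaller dimension than the space of $(B_k)$. So we can fix $B_k$ for which \eqref{curl} fails for every nonzero $A\in\mathcal A$.

Suppose now that $\Phi_n(Q)=0$, with $Q=A+sB+O(s^2)$. For almost all $y$ we have $\nabla^rQ(y,0)=\sum_k\phi_k(y)\nabla^rM_k(y,0)$. The entries with no derivative in $s$ show that $A\in\mathcal A$ and that the $\phi_k$ are its coefficients. The entries with one derivative in $s$ give $\nabla\partial_1^{r-2}B=\sum_k\phi_k\nabla C_k$. Taking the curl gives \eqref{curl}. Hence $A=0$, all $\phi_k=0$, and $\nabla^rQ(y,0)=0$.

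If $Q\neq0$, write $Q=s^pC(y)+O(s^{p+1})$ with $C\neq0$. If $p\leq r$, then $\nabla^{r-p}C=0$, which is impossible since $\deg C\geq r-p$. If $p>r$, then as $s\to0$ the array $s^{r-p}\nabla^rQ$ tends, for almost all $y$, to a nonzero array whose entries with no derivative in $s$ vanish. By continuity of the wedge product this limit lies in the span of the $\nabla^rM_k(y,0)$. That contradicts the independence of the $\nabla^rA_k(y)$.
\end{prf}

\begin{prf}{Theorem 5}
Let $r+n$ be the largest order claimed. For generic structures, $M_k\neq0$ for $k\leq r+n$ and $W_k\neq0$ for $2\leq k\leq T$. By Lemma A2, generically $\Phi_i$ is injective on forms of degree $r+i$ for each $i\leq n$. At the first coordinate vector $a$, the $w_i(a)=\nabla^TW_{T+i}(a)$ range independently over a space of dimension $\binom{J+T-2}{T}\geq n+1$. So generically $w_0\wedge\cdots\wedge w_n\not\equiv0$.

Theorem 2(i) covers the orders up to $r$. Let $1\leq i\leq n$, and suppose that $\tilde M_k=c_kM_k$ with $c_k\neq0$ for $k<r+i$. Since $\Phi_i(M_{r+i})\neq0$, the product identified by Theorem 1 with $i$ in place of $n$ is not identically zero. Its two factors depend on separate variables, so
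\[
\tilde m_0\wedge\cdots\wedge\tilde m_i=c\,m_0\wedge\cdots\wedge m_i
\]
for a constant $c\neq0$ that does not depend on $e$. By the induction hypothesis this says that $\Phi_i(\tilde M_{r+i}-c_{r+i}M_{r+i})=0$, where $c_{r+i}=c/(c_r\cdots c_{r+i-1})$. Injectivity completes the induction.
\end{prf}

\bigskip

Both bounds in Theorem 6 come from one interpolation result. Fix $q$ and $\ell$, and write $D_t=D_t(q,\ell)$ with $D_0=0$. Let $\mathcal G_D$ be the smooth functions on $\R^q$ whose derivatives of orders $0,\ldots,D+\ell$ vanish at zero, with the topology of locally uniform convergence of all derivatives. Let $Q=(Q_1,\ldots,Q_{D_T})$, where $Q_k$ is a form of degree $k+\ell$.

\begin{stm}{Lemma A3}
For generic $Q^*$ there are continuous functions $a_k(z,Q,g)$, defined for $z\in(\R^q)^T$, $Q$ near $Q^*$, and $g\in\mathcal G_{D_T}$, that are linear in $g$, vanish at $z=0$, and satisfy
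\[
\nabla^\ell g(z_t)=\sum_{k=1}^{D_T}a_k(z,Q,g)\nabla^\ell Q_k(z_t),\qquad(t=1,\ldots,T).
\]
If $g$ and each of its derivatives are bounded, the $a_k$ grow at most polynomially in $z$, uniformly in $Q$.
\end{stm}

\begin{prf}{Lemma A3}
\textit{Step 1.} We show that generic $Q^*$ has the following property for each $t\leq T$. For all distinct nonzero points $y_1,\ldots,y_s$ and positive integers with $t_1+\cdots+t_s\leq t$, the map
\begin{equation}\label{jets}
f\mapsto\big(\nabla^{\ell+i}f(y_h):0\leq i<t_h,\ h\leq s\big)
\end{equation}
is onto when restricted to the span of the $Q_k^*$ with $D_{t-1}<k\leq D_t$.

If it is not, a nonzero functional $\lambda=(\lambda_{hi})$ annihilates the images of these $Q_k^*$. Fix $(y,\lambda)$. Choose $\theta\in\R^q$ so that the numbers $\zeta_h=\theta'y_h$ are distinct and nonzero, and some $\lambda_{hi}(\theta^{\otimes(\ell+i)})\neq0$. On the form $(\theta'y)^{k+\ell}$ the functional takes the value $(k+1)^\ell\sum_h\pi_h(k)\zeta_h^k$, where
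\[
\pi_h(k)=\sum_{i<t_h}\lambda_{hi}(\theta^{\otimes(\ell+i)})\zeta_h^{-i}k(k-1)\cdots(k-i+1).
\]
The polynomials $\pi_h$ are not all zero. Each $k$ at which the value is nonzero imposes a nontrivial linear condition on $Q_k^*$.

If $s=1$, the value is zero for at most $t-1$ integers $k$. So there are more than $b_t+q$ conditions, while $(y,\lambda)$ has dimension at most $b_t+q$. If $s\geq2$, consider even and odd $k$ separately. On at least one of the two classes the sum is a nonzero real exponential polynomial in $k$ with at most $t$ coefficients. By Rolle's theorem it has at most $t-1$ zeros. So there are more than $t(b_{t-1}+q)$ conditions. Since each $t_h\leq t-1$, the dimension of $(y,\lambda)$ is at most $t(b_{t-1}+q)$. In both cases the exceptional $Q^*$ form a semialgebraic set of positive codimension, which lies in the zero set of a nonzero polynomial.

\textit{Step 2.} We use induction on $T$, the case of no points being trivial. We first construct the $a_k$ for $z$ near a given $z^*$ with $\|z^*\|=1$. Let $I=\{t:z_t^*=0\}$, so that $|I|<T$. For $g\in\mathcal G_{D_{T-1}}$, let $\mathcal Rg$ be $g$ minus its interpolant at the points $(z_t)_{t\in I}$, as given by the induction hypothesis. Then $\nabla^\ell\mathcal Rg(z_t)=0$ for $t\in I$, and $\mathcal Rg=g$ when $z=z^*$.

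Group the other indices by the value of $z_t^*$, and let $\Lambda$ stack the maps $\Lambda^\ell$ of the groups. At $z^*$ this is \eqref{jets}, up to factorials. The forms $Q_k$ with $k>D_{T-1}$ belong to $\mathcal G_{D_{T-1}}$. By Step 1 the linear map
\[
c\mapsto\Lambda\mathcal R\sum_{D_{T-1}<k\leq D_T}c_kQ_k
\]
is onto at $(z^*,Q^*)$, so it has a continuous right inverse nearby. Use it to choose $f=\sum c_kQ_k$ with $\Lambda\mathcal Rf=\Lambda\mathcal Rg$. By \eqref{kergin} and the definition of $\mathcal R$, the function $\nabla^\ell\mathcal R(g-f)$ vanishes at all $T$ points. So $g-\mathcal R(g-f)$ is an interpolant. It is a combination of the $Q_k$ whose coefficients are continuous, and linear in $g$.

A finite partition of unity joins these local solutions on the sphere $\|z\|=1$. By continuity, linearity, and compactness, $|a_k|$ is bounded by a constant times a $C^m$ norm of $g$ on a fixed ball, for some $m$. The bound is uniform over the sphere and a compact neighborhood of $Q^*$.

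\textit{Step 3.} For $h>0$ and $\|z\|=1$ set $a_k(hz,Q,g)=a_k(z,Q,h^{-k-\ell}g(h\,\cdot))$, and set $a_k(0,Q,g)=0$. Homogeneity of the $Q_k$ preserves the interpolation identity. As $h\to0$, Taylor's theorem shows that every $C^m$ norm of $h^{-k-\ell}g(h\,\cdot)$ on a ball is $O(h)$, uniformly along convergent sequences in $\mathcal G_{D_T}$. This gives continuity at $z=0$. The same norm bound gives polynomial growth as $h\to\infty$.
\end{prf}

\begin{prf}{Theorem 6}
Fix $k$ and a form $R$ of degree $k$. Choose a closed ball $B'$ and a compact interval $I\subset(0,\infty)$ around $1$ with $s\theta\in B$ for $s\in I$ and $\theta\in B'$. For a bounded function $\psi$ on $B'$ and a finite signed measure $\tau$ on $I$, let $\psi\cdot\tau$ be the image of $\psi(\theta)d\theta\,\tau(ds)$ under $(\theta,s)\mapsto s\theta$. It is supported in $B$ and has a density bounded by a constant times $\sup|\psi|$.

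Choose $\tau_1,\ldots,\tau_k$ with $\int s^i\tau_j(ds)=1(i=j)$ for $0\leq i\leq k$. Choose a polynomial $\psi$, linear in $R$, with $\int_{B'}(e'\theta)^k\psi(\theta)d\theta=R(e)$. Then $\sigma=\psi\cdot\tau_k$ annihilates polynomials of degree less than $k$, and its moment form of order $k$ is $R$. Take $R$ so small that the density of $\sigma$ is at most $c/2$ in absolute value. In each case below we find an equivalent structure with $\tilde F_0=F_0+\sigma$.

\textit{Case $k>D=D_T(K,1)$.} Let $Q_j(\cdot\mid\X)$ be the Taylor term of degree $j+1$ of $W(\cdot\mid\X)$, and put
\[
g_j(u\mid\X)=\int s^{-1}W(su\mid\X)\tau_j(ds).
\]
Since $W(0\mid\X)=0$, the choice of $\tau_j$ gives $g_k\in\mathcal G_D$ and $g_j-Q_j\in\mathcal G_D$ for $j\leq D$. Apply Lemma A3 to these functions, with $\ell=1$ and $z_t=X_t\theta$. At these points,
\[
\nabla g_k=\sum_{i\leq D}a_i\nabla Q_i,\qquad \nabla g_j=\nabla Q_j+\sum_{i\leq D}a_{ij}\nabla Q_i,\quad(j\leq D),
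\]
with coefficients that are continuous in $(\theta,\X)$ and zero at $\X=0$. The matrix $(1(i=j)+a_{ij})$ is invertible for $\X$ near zero, uniformly in $\theta\in B'$. So there are continuous $\gamma_j(\theta,\X)$, zero at $\X=0$, with
\[
\nabla g_k(X_t\theta\mid\X)=\sum_{j\leq D}\gamma_j(\theta,\X)\nabla g_j(X_t\theta\mid\X),\qquad(t=1,\ldots,T).
\]
Set $\tilde F_\X=F_\X+\sigma-\sum_{j\leq D}(\psi\gamma_j(\cdot,\X))\cdot\tau_j$. Near zero this is a probability distribution satisfying Assumption 2(i). The integral of $\nabla W(X_t\eta\mid\X)$ against $\psi\cdot\tau_j$ is $\int\psi(\theta)\nabla g_j(X_t\theta\mid\X)d\theta$. Hence \eqref{match} holds with $\tilde W=W$, and the proof of Lemma A1(iii) applies with $G_\X$ unchanged.

\textit{Case $k>D=D_T(d,0)$.} Set $\tilde F_\X=F_\X+\sigma$ and $g(z)=\int e^{\mathrm iz'\eta}\sigma(d\eta)$. The real and imaginary parts of $g$ lie in $\mathcal G_D$, and they and their derivatives are bounded. Let $M_j(\cdot\mid\X)$ be the moment forms of $F_\X$. For $\omega\in\R^K$, Lemma A3 with $\ell=0$ and $z_t=X_t'\omega$ gives
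\[
g(X_t'\omega)=\sum_{j\leq D}a_j(\omega,\X)M_j(X_t'\omega\mid\X),\qquad(t=1,\ldots,T).
\]
The $a_j$ are continuous, zero at $\X=0$, and of polynomial growth in $\omega$. Write $W(u\mid\X)=\int e^{\mathrm i\omega'u}\hat W(\omega\mid\X)d\omega$, where $\hat W$ is continuous and rapidly decreasing, uniformly in $\X$ near zero. Define
\[
P(u\mid\X)=\mathrm{Re}\sum_{j\leq D}\int\mathrm i\,a_j(\omega,\X)\frac{(\omega'u)^{j+1}}{j+1}\hat W(\omega\mid\X)d\omega .
\]
This is a polynomial in $u$ whose coefficients are continuous in $\X$ and zero at $\X=0$. By Fubini's theorem,
\[
\int\nabla W(X_t\eta\mid\X)\sigma(d\eta)=\int\mathrm i\omega\,g(X_t'\omega)\hat W(\omega\mid\X)d\omega=\int\nabla P(X_t\eta\mid\X)F_\X(d\eta).
\]
Also $\sigma$ annihilates $\nabla P(X_t\eta\mid\X)$, which has degree at most $D<k$ in $\eta$. So $\tilde W=W-P$ satisfies \eqref{match}. It equals $W$ at $\X=0$, so \eqref{sign} holds and Lemma A1 applies.
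\end{prf}

\begin{prf}{Corollary 7}
For fixed $T\geq3$, both $\binom{J+T-2}{T}$ and $D_T(J-1,1)$ equal $J^T/T!+O(J^{T-1})$, and $D_T(d,0)=d^{T-1}/(T-1)!+O(d^{T-2})$. Apply Theorems 5 and 6.
\end{prf}

\begin{prf}{Theorem 8}
(i) We check the conditions on $W$ used for Theorem 5. Since $\partial_lp_j=p_j1(j=l)-p_jp_l$, each derivative $\partial^\alpha W$ with $|\alpha|=k\geq1$ is a polynomial in $(p_1,\ldots,p_K)$ whose term of highest degree is $(-1)^{k-1}(k-1)!\,p^\alpha$. So $W_k\neq0$ for almost every $\xi(0)$, and the $L=\binom{J+T-2}{T}$ polynomials with $|\alpha|=T$ are linearly independent.

Take $\xi(0)=0$ and $a_1,\ldots,a_K$ linearly independent over the rationals. Along $u=sa$, a nonzero polynomial in $p$ becomes, after clearing denominators, a nontrivial combination of distinct exponentials in $s$. The $L$ analytic functions $s\mapsto\partial^\alpha W(sa\mid0)$ are therefore linearly independent, and their Wronskian is nonzero at some $s_0$. This says that $(w_0\wedge\cdots\wedge w_{L-1})(a)\neq0$ when $\xi(0)=s_0a$. By analyticity in $\xi(0)$ it is nonzero for almost every $\xi(0)$.

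(ii) Let $X_t^j\in\R^d$ be row $j$ of $X_t$, with $X_t^0=0$. For each of the $J^T$ sequences $\mathbf j=(j_1,\ldots,j_T)$ put $\lambda_{\mathbf j}=\sum_tX_t^{j_t}$. Let $S_\X(\eta)$ be the product of the $T$ logit denominators. Both $S_\X(\eta)$ and each $p_j(X_t\eta\mid\X)S_\X(\eta)$ are linear combinations of the functions $e^{\lambda_{\mathbf j}'\eta}$.

Given a multi-index $\alpha$ with $|\alpha|=k\geq J^T$, write $\partial^\alpha=\partial^\gamma\prod_{\mathbf j}\partial_{i(\mathbf j)}$. Take a smooth $\psi$ supported in $B$ with integral one, and set
\[
\sigma_\X(d\eta)=S_\X(\eta)\Big[\partial^\gamma\prod_{\mathbf j}\big(\partial_{i(\mathbf j)}+\lambda_{\mathbf j,i(\mathbf j)}\big)\psi\Big](\eta)\,d\eta .
\]
For any smooth compactly supported $f$ we have $\int e^{\lambda'\eta}(\partial_i+\lambda_i)f\,d\eta=0$. The operators commute, so $\sigma_\X$ has mass zero and annihilates every $p_j(X_t\eta\mid\X)$. At $\X=0$ its density is a positive multiple of $\partial^\alpha\psi$. This changes the moment of $\eta^\alpha$ and no other moment of order at most $k$. Add small linear combinations of these measures to $F_\X$, leave $G_\X$ unchanged, and argue as in Lemma A1(iii).
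\end{prf}

\bigskip

\begin{center}
\textbf{REFERENCES}
\end{center}

\setlength{\parindent}{-.5cm}\setlength{\leftskip}{.5cm}\setlength{\parskip}{.1cm}

\textsc{Allen, R., and J. Rehbeck} (2020): ``Identification of Random Coefficient Latent Utility Models,'' arXiv:2003.00276.

\textsc{Arellano, M., and S. Bonhomme} (2012): ``Identifying Distributional Characteristics in Random Coefficients Panel Data Models,'' \textit{Review of Economic Studies} 79, 987--1020.

\textsc{Botosaru, I., and J.L. Powell} (2026): ``Moments of Random Coefficients in Short Panels,'' arXiv:2608.31085.

\textsc{Chernozhukov, V., I. Fern\'andez-Val, S. Hoderlein, H. Holzmann, and W.K. Newey} (2015): ``Nonparametric Identification in Panels Using Quantiles,'' \textit{Journal of Econometrics} 188, 378--392.

\textsc{Chernozhukov, V., I. Fern\'andez-Val, and W.K. Newey} (2017): ``Nonseparable Multinomial Choice Models in Cross-Section and Panel Data,'' arXiv:1706.08418.

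\textsc{Davezies, L., X. D'Haultf\oe uille, and L. Laage} (2021): ``Identification and Estimation of Average Marginal Effects in Fixed Effects Logit Models,'' working paper.

\textsc{Fox, J.T., K. Kim, S.P. Ryan, and P. Bajari} (2012): ``The Random Coefficients Logit Model Is Identified,'' \textit{Journal of Econometrics} 166, 204--212.

\textsc{Gao, W.Y., and M. Li} (2020): ``Robust Semiparametric Estimation in Panel Multinomial Choice Models,'' arXiv:2009.00085.

\textsc{Gass, L., and M. Stecconi} (2023): ``The Number of Critical Points of a Gaussian Field: Finiteness of Moments,'' arXiv:2305.17586.

\textsc{Graham, B.S., and J.L. Powell} (2012): ``Identification and Estimation of Average Partial Effects in `Irregular' Correlated Random Coefficient Panel Data Models,'' \textit{Econometrica} 80, 2105--2152.

\textsc{Hausman, J.A., and D. Wise} (1978): ``A Conditional Probit Model for Qualitative Choice: Discrete Decisions Recognizing Interdependence and Heterogeneous Preferences,'' \textit{Econometrica} 46, 403--426.

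\textsc{Hochster, M., and D. Laksov} (1987): ``The Linear Syzygies of Generic Forms,'' \textit{Communications in Algebra} 15, 227--239.

\textsc{Hoderlein, S., and H. White} (2012): ``Nonparametric Identification in Nonseparable Panel Data Models with Generalized Fixed Effects,'' \textit{Journal of Econometrics} 168, 300--314.

\textsc{Kergin, P.} (1980): ``A Natural Interpolation of $C^K$ Functions,'' \textit{Journal of Approximation Theory} 29, 278--293.

\textsc{Koning, R.H., and G. Ridder} (2003): ``Discrete Choice and Stochastic Utility Maximization,'' \textit{Econometrics Journal} 6, 1--27.

\textsc{Manski, C.F.} (1987): ``Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data,'' \textit{Econometrica} 55, 357--362.

\textsc{Micchelli, C.A.} (1980): ``A Constructive Approach to Kergin Interpolation in $\R^k$: Multivariate B-Splines and Lagrange Interpolation,'' \textit{Rocky Mountain Journal of Mathematics} 10, 485--497.

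\textsc{Pakes, A., and J. Porter} (2024): ``Moment Inequalities for Multinomial Choice with Fixed Effects,'' \textit{Quantitative Economics} 15, 1--25.

\textsc{Shi, X., M. Shum, and W. Song} (2018): ``Estimating Semi-parametric Panel Multinomial Choice Models Using Cyclic Monotonicity,'' \textit{Econometrica} 86, 737--761.

\end{document}
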